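\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hs}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{The largest eigenvalues of genotype data from discrete subpopulations under linkage disequilibrium and relatedness}
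\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the first-order value of each of the largest eigenvalues of an uncentered genotype matrix with dependent markers and with individuals sampled in small families. The value is given by a variational formula in the means and covariances of the genotypes. For $M$ individuals and $N$ markers, the formula holds whenever dependence along the genome extends over $o(N/\log M)$ markers. We show that this range cannot be enlarged.
\end{abstract}

\section{Introduction}

Principal component analysis is a standard way to look for population structure in genotype data, and a count of the large eigenvalues is often used to estimate the number $K$ of subpopulations \citep{PPR}. \citet[Theorem 1]{BBS} justified such a count for the uncentered $M\times N$ genotype matrix $\mC$. They proved that for well differentiated subpopulations, $K$ eigenvalues of $\mC\mC'/(\sqrt M+\sqrt N)^2$ grow proportionally to $M$, while the others are asymptotically at most $(1+F)/2$, where $F$ bounds the inbreeding coefficients. Their theorem requires independent entries, so it excludes both linkage disequilibrium (LD) and relatives. It also does not locate the first eigenvalue below the cutoff, or the eigenvalues produced by weakly differentiated subpopulations.

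For independent entries much more is now known. \citet{BS20} found the fluctuations of the large eigenvalues, and \citet{DY} proved a Tracy--Widom law for the next one. Edges and outliers are also well understood when the rows are linear images of vectors with independent entries \citep{BS98,BY,Zhuang}, but genotypes in LD are generally not of this form. Nonlinear dependence is allowed by \citet{CT}, for isotropic rows whose projections obey a uniform tail bound. It is also allowed in the local laws and edge results of \citet{Fan}, \citet{MM} and \citet{CL}, where quadratic forms must concentrate essentially as well as for independent entries. These hypotheses can fail when blocks of $N^{a}$ markers are dependent, for any $a>0$. For independent blocks of length $o(N)$, \citet{BVZ} proved the Marchenko--Pastur law, which does not rule out outliers.

The closest results come from sharp matrix concentration. Suppose that $M\asymp N$ and that each row consists of independent blocks of length $\ell$. The universality theorem of \citet{BvH}, together with \citet{BBvH,BCSvH}, locates the singular values as a set, with an error that contains the term $\ell^{1/6}N^{1/3}\log^{2/3}N$. This is negligible when $\ell=o(N/\log^4N)$. \citet{VWS} obtained norm estimates with the same power of the logarithm for $\psi$-mixing Markov chains. Even the term $\sqrt\ell\log N$, which these bounds share with the matrix Bernstein inequality, would require $\ell=o(N/\log^2N)$.

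In this paper we reach the optimal range $\ell=o(N/\log M)$. Here $\ell$ is a mixing length, and we need no blocks, Markov property or stationarity. For every fixed $k$ we identify the $k$-th eigenvalue to first order, whether it comes from population structure, from a region of strong LD, or from the edge of the bulk. There is no condition on the differentiation between subpopulations or on the norms of the LD matrices, and the ratio $M/N$ is unrestricted.

Our formula is modeled on the formula of \citet{Lehner} for the edge of a free operator; see \citet{MS} for a related formula for block Wishart matrices. The upper bound adapts the barrier method of \citet{BSS}, which was randomized by \citet{SV} and \citet{CT}, and combines it with the trace exponential of \citet{AW}. The added ingredient is to run the barrier on a subspace and to use the exponential only for the few directions that leave it. The lower bound studies the expected resolvent, as in \citet{BS98} and \citet{HT}.

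\section{Methods}\label{S:methods}

The entry $C_{i,j}\in\{0,1,2\}$ of $\mC$ counts the variant alleles of individual $i$ at marker $j$. Allele frequencies are treated as fixed; if they are random, we condition on them. We write $\mV=\mC-\E\mC$, and $\Sigma_i$ for the covariance matrix of row $i$. A prime denotes transposition, $\mu_k(A)$ is the $k$-th largest eigenvalue of a symmetric matrix, and $s_k(A)$ is the $k$-th largest singular value.

The individuals are grouped into families $f=1,\dots,n$, with corresponding blocks of rows $\mC_f$ and $\mV_f$. We fix an integer $m$ and a number $c_0>0$, and make one standing assumption.
\begin{quote}
(A) The blocks $\mC_f$ are independent, each has at most $m$ rows, and the distribution of each is shared by at least $c_0M$ families.
\end{quote}
Families with the same distribution are of the same \emph{type}, so there are at most $1/c_0$ types. For example, a type may consist of the unrelated individuals, or of the trios, from one subpopulation.

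To measure dependence along the genome, let $\phi(u)$, $u=0,1,\dots$, be the smallest number such that
\[
|\Pr(A\cap B)-\Pr(A)\Pr(B)|\le\phi(u)\min\{\Pr(A),\Pr(B)\}
\]
whenever, for some $f$ and $j$, the event $A$ is determined by the columns $1,\dots,j$ of $\mC_f$, and $B$ by its columns beyond $j+u$. This is the uniform mixing coefficient, taken in both directions. The \emph{dependence length} is
\begin{equation}\label{ell}
\ell=1+\sum_{u\ge0}\sqrt{\phi(u)} .
\end{equation}

We now define the predicted eigenvalues. For a symmetric $N\times N$ matrix $R$ put $g_f(R)=\E[\mV_fR\mV_f']$. Call $R$ \emph{admissible} if $R\succ0$ and $g_f(R)\prec I$ for all $f$. Let
\begin{equation}\label{theta}
\cL(R)=R^{-1}+\sum_{f=1}^n\E\big[\mC_f'(I-g_f(R))^{-1}\mC_f\big],
\qquad
\theta_k=\inf_{R\text{ admissible}}\mu_k(\cL(R)).
\end{equation}
Suppose, for instance, that the sample has $M_r$ unrelated individuals from subpopulation $r$, with vector of allele frequencies $P_r$ and covariance matrix $\Sigma_{(r)}$. Then
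\[
\cL(R)=R^{-1}+\sum_{r=1}^KM_r\,\frac{\Sigma_{(r)}+4P_rP_r'}{1-\tr\Sigma_{(r)}R},
\]
so only the single-marker distributions and pairwise LD enter. In the normalization of \citet{BBS}, the observed and predicted eigenvalues are
\[
\Lambda_k=\frac{\mu_k(\mC\mC')}{(\sqrt M+\sqrt N)^2},\qquad
\Theta_k=\frac{\theta_k}{(\sqrt M+\sqrt N)^2}.
\]

\subsection{Scope of the assumptions}
Independent markers have $\ell=1$. If the markers form independent consecutive blocks of length at most $b$, with arbitrary dependence inside each block, then $\ell\le b$.

Suppose next that the genotypes of a family are emitted, marker by marker, from a hidden Markov chain, as in the copying model of \citet{LS} with a fixed panel. If all forward and backward $\tau$-step kernels contract total variation by a factor $1/2$, then $\phi(u)\le2^{-\lfloor(u+1)/\tau\rfloor}$. Hence $\ell\le5\tau$, whatever the number of hidden states.

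\subsection{Summary}
Theorem \ref{T1} shows that $\Lambda_k=(1+o(1))\Theta_k+o(1)$ as soon as the number $N/\ell$ of effectively independent segments is large compared with $\log M$. The power of the logarithm matters, because relatives share long segments and $N/\ell$ can be modest even when $N$ is very large.

\section{Results and Discussion}\label{S:results}

In this section we give two consequences of the theorem and an example that shows where it stops. The proofs are in Section \ref{Sec:Th}. Each individual now belongs to one of $K$ subpopulations, with $K$ fixed, and the rows from subpopulation $r$ have mean $2P_r'$. The variance of a genotype with allele frequency $p$ is at most $2(1+F)p(1-p)\le(1+F)/2$. We put
\[
a_1=\|\E\mV\mV'\|,\qquad a_2=\|\E\mV'\mV\|=\Big\|\sum_i\Sigma_i\Big\|.
\]

\subsection{The cutoff under LD and relatedness}

\begin{corollary}\label{C1}
Let $M\to\infty$, $M\le N$ and $\ell=o(N/\log N)$. The following hold with probability one.
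\begin{enumerate}
\item[(i)] If the matrix $[\sqrt{M_rM_s}\,P_r'P_s/(MN)]_{r,s\le K}$ converges to $\mQ$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_K\ge0$, then $(M^{-1/2}+N^{-1/2})^2\Lambda_k\to4\lambda_k$ for $k\le K$.
\item[(ii)] $\displaystyle\Lambda_{K+1}\le(1+o(1))\Big(\frac{\sqrt{a_1}+\sqrt{a_2}}{\sqrt N+\sqrt M}\Big)^2+o(1)$.
\item[(iii)] If $M+a_2=o(N)$, then $\Lambda_k=a_1/N+o(1)$ for every fixed $k>K$.
\end{enumerate}
\end{corollary}

Let $\rho$ be the largest eigenvalue of the within-subpopulation correlation matrices of the markers. For unrelated individuals $a_1\le(1+F)N/2$ and $a_2\le(1+F)\rho M/2$, so (ii) gives the cutoff
\begin{equation}\label{cutoff}
\frac{1+F}2\left(\frac{\sqrt N+\sqrt{\rho M}}{\sqrt N+\sqrt M}\right)^2 .
\end{equation}
Thus $(1+F)/2$ remains valid under LD when $\rho M=o(N)$.

Relatives have a different effect. In a trio at Hardy--Weinberg equilibrium, the correlation matrix of the three genotypes at a marker has largest eigenvalue $1+2^{-1/2}$. If all allele frequencies are $1/2$ and $\rho M=o(N)$, then (iii) gives $\Lambda_{K+1}\to(1+2^{-1/2})/2\approx0.854$. This is well above the cutoff $1/2$.

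\subsection{Weakly differentiated subpopulations}

When the subpopulations share their LD pattern, \eqref{theta} reduces to a minimization in one variable.

\begin{corollary}\label{C2}
Suppose that the individuals are unrelated, $M/N\to d\in(0,\infty)$ and $\ell=o(N/\log N)$. Suppose that $\max_r\|\Sigma_{(r)}-\Sigma\|\to0$, where $\Sigma\succeq0$ has bounded norm and limiting spectral distribution $H$. Put $S_0=\Sigma+4\sum_r(M_r/M)P_rP_r'$. If $\mu_k(S_0)\to\alpha_k<\infty$, then with probability one
\[
\frac{\mu_k(\mC\mC')}N\to\inf_{\alpha>\alpha_k}\Psi(\alpha),\qquad
\Psi(\alpha)=\alpha\left(d+\int\frac{x}{\alpha-x}\,H(dx)\right).
\]
\end{corollary}

Let $x_+$ be the top of the support of $H$. On $(x_+,\infty)$ the function $\Psi$ is convex, with derivative $d-\int x^2(\alpha-x)^{-2}H(dx)$. So the $k$-th eigenvalue separates from the bulk edge $\inf_{\alpha>x_+}\Psi(\alpha)$ if and only if
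\[
\alpha_k>x_+\quad\text{and}\quad\int\frac{x^2}{(\alpha_k-x)^2}\,H(dx)<d .
\]
This is the criterion found by \citet{BY} for linear models. For $\Sigma$ a multiple of the identity it is the phase transition described by \citet{PPR}.

\subsection{Long runs of homozygosity}

Inbreeding produces long homozygous runs, and these show that the condition on $\ell$ cannot be relaxed.

\begin{proposition}\label{P1}
Let $\gamma>0$ and $0<F<1$. There are $d_0,\eta>0$ with the following property. Whenever $M\to\infty$ and $M/N\to d\in[0,d_0]$, there is a model with $K=1$, unrelated individuals, allele frequencies $1/2$, inbreeding coefficient $F$ and uncorrelated markers, in which
\[
\ell\log M\le(\gamma+o(1))N,\qquad \Theta_2\le\frac{1+F}2,\qquad
\Pr\Big(\Lambda_2>\frac{1+F}2+\eta\Big)\to1 .
\]
\end{proposition}

Independent markers with the same means and covariances satisfy $\limsup\Lambda_2\le(1+F)/2$. So no formula based on the first two moments can hold throughout the range $\ell\le\gamma N/\log M$, however small $\gamma$ is. The outliers come from a few atypical rows, as they do in sparse random graphs \citep{ADK}.

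\section{Theory}\label{Sec:Th}

We write $\|\cdot\|_\hs$ for the Hilbert--Schmidt norm, $|A|=(A^2)^{1/2}$ for symmetric $A$, and $\mS=\E[\mC'\mC]$. Positive constants $C,c$ may change from line to line. They depend only on $k,m,c_0$ and on tolerances such as $\eps,\delta,L$ that have been fixed.

\begin{theorem}\label{T1}
For every $k\ge1$ and $0<\eps<1$ there is $C_0=C_0(k,\eps,m,c_0)$ such that, under {\rm(A)}, for all $M\ge C_0$, $N\ge k$ and $u\ge0$,
\begin{equation}\label{main}
\Pr\Big(\big|\mu_k(\mC\mC')-\theta_k\big|>\eps\,\theta_k+C_0\,\ell\,(\log M+u)\Big)\le4e^{-u}.
\end{equation}
In particular, if $M\to\infty$ and $\ell\log M=o(N)$ as $N\to\infty$, then for every fixed $k$
\begin{equation}\label{limit}
\frac{\Lambda_k-\Theta_k}{1+\Theta_k}\to0
\end{equation}
in probability. The convergence holds with probability one if also $\ell\log N=o(N)$.
\end{theorem}

\begin{remark}
The model of \citet{BBS} has $m=\ell=\rho=1$. Their Theorem 1, with its bound on $\Lambda_{K+1}$ read as a bound on the upper limit, is this case of Corollary \ref{C1}(i) and \eqref{cutoff}. They also note that they cannot place the eigenvalues that correspond to zero eigenvalues of $\mQ$. Formula \eqref{limit} covers these as well.
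\end{remark}

\begin{remark}
If $M\le N$ and the average variance of the genotypes is bounded below, then $\Theta_k$ is bounded below, by Lemma \ref{L:bounds}. In that case \eqref{limit} says that $\Lambda_k/\Theta_k\to1$.
\end{remark}

\subsection{Proof of Theorem \ref{T1}}

Lemmas \ref{L:conc} and \ref{L:mixed} contain everything that we need from mixing. Lemma \ref{L:barrier} is the barrier argument. Lemmas \ref{L:upper} and \ref{L:lower} then give the two halves of the theorem.

Cut the markers into consecutive \emph{windows} of length $b=\lceil8\ell\rceil$; the last may be shorter. Since $\phi$ is nonincreasing,
\begin{equation}\label{sumphi}
\sum_{a\ge1}\sqrt{\phi(ab)}\le\ell/b\le1/8 .
\end{equation}

\begin{lemma}\label{L:conc}
Let $\psi$ be a convex function on $M\times N$ matrices. If $\psi$ is differentiable, then $\Var\psi(\mC)\le C\ell\,\E\|\nabla\psi(\mC)\|_\hs^2$. If $\psi$ is $1$-Lipschitz for $\|\cdot\|_\hs$, then
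\[
\Pr(|\psi(\mC)-\E\psi(\mC)|\ge u)\le2e^{-cu^2/\ell}.
\]
The last inequality also holds for the windows of one family on one side of a window boundary, conditionally on its windows on the other side.
\end{lemma}

\begin{proof}
We apply \citet[Theorem 1]{Samson} to windows; compare the blocking in \citet{Paulin}. The theorem reads as follows. Let $\mathsf P$ be the law of a sequence $(W_1,\dots,W_q)$. Let $\Gamma$ be upper triangular with unit diagonal, where $\Gamma_{w,v}^2$, $w<v$, is the largest total variation distance between the laws of $(W_v,\dots,W_q)$ given two values of $(W_1,\dots,W_w)$ that differ only in the last place. Let $\mathsf Q\ll\mathsf P$ have relative entropy $\mathrm{Ent}$, and let $(\nu_1,\nu_2)$ be $(\mathsf P,\mathsf Q)$ or $(\mathsf Q,\mathsf P)$. Then for any functions $\alpha_w\ge0$ there is a coupling $(Y,Y^*)$ of $\nu_1$ and $\nu_2$ such that
\[
\E\sum_w\alpha_w(Y)1_{Y_w\ne Y_w^*}\le\|\Gamma\|\Big(2\,\mathrm{Ent}\cdot\E\sum_w\alpha_w(Y)^2\Big)^{1/2}.
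\]

List the windows family by family. Entries of $\Gamma$ that join different families vanish. Within a family $\Gamma_{w,w+1}\le1$ and $\Gamma_{w,w+a+1}\le\sqrt{2\phi(ab)}$. By \eqref{sumphi} all row and column sums are at most $3$, so $\|\Gamma\|\le3$. The same bounds hold for the conditional laws in the statement, because $\phi$ is two-sided.

The values of a window have diameter at most $2\sqrt{mb}$. Take $\alpha_w$ to be the norm of the part of a subgradient of $\psi$ in window $w$. Convexity gives
\[
\E_{\nu_1}\psi-\E_{\nu_2}\psi\le C\big(\ell\,\mathrm{Ent}\cdot\E_{\nu_1}\|\nabla\psi\|_\hs^2\big)^{1/2}.
\]
For the tail bounds, let $\mathsf Q$ be $\mathsf P$ conditioned on the tail event. For the variance, take $\nu_1=\mathsf P$ and $d\mathsf Q/d\mathsf P=1-t(\psi-\E\psi)$ with small $t>0$. Then the left side is $t\Var\psi$, and $\mathrm{Ent}\le t^2\Var\psi$.
\end{proof}

Applied to linear functions, the lemma gives $\|\Sigma_i\|\le C\ell$. Therefore
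\begin{equation}\label{gsmall}
\|g_f(B)\|\le C\ell\tr|B|\qquad\text{for symmetric }B.
\end{equation}
Since $s_1+\dots+s_j$ is convex and $\sqrt j$-Lipschitz, we also get
\begin{equation}\label{sconc}
\Pr(|s_j(\mC)-\E s_j(\mC)|\ge u)\le4e^{-cu^2/\ell},\qquad j\le k .
\end{equation}
The same holds for the matrix $\mC^{(f)}$ obtained by deleting family $f$.

In the next lemma it is essential that the bound involves the variance of $v'x$, which may be much smaller than $\ell|v|^2$.

\begin{lemma}\label{L:mixed}
Let $x'$ be a row of $\mV_f$, with covariance matrix $\Sigma$. Let $v\in\RR^N$, and let $B$ be a matrix with $\|B\|\le1$. Put $\Delta^2=\ell+\E\|\mV_fB\|_\hs^2$. For a suitable $C$, the variable $\Xi=\exp(\|\mV_fB\|_\hs^2/(C\Delta^2))$ satisfies
\[
\E\,\Xi\le C,\qquad \E[(v'x)^2\,\Xi]\le C\big(v'\Sigma v+\mu_k(\Sigma)|v|^2\big).
\]
\end{lemma}

\begin{proof}
Let $\zeta_1,\zeta_2,\dots$ be centered variables determined by successive stretches of markers, with at least $b$ markers between consecutive stretches. The covariance inequality of \citet{Ibr} gives $|\E\zeta_i\zeta_{i+a}|\le2(\phi(ab)\E\zeta_i^2\,\E\zeta_{i+a}^2)^{1/2}$. By \eqref{sumphi},
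\begin{equation}\label{orth}
\tfrac12\sum\E\zeta_i^2\le\E\Big(\sum\zeta_i\Big)^2\le\tfrac32\sum\E\zeta_i^2 .
\end{equation}
For variables determined by distinct, possibly adjacent, windows, the upper bound holds with $3$ in place of $3/2$, by splitting according to parity.

\emph{Choice of windows.} Call a window heavy if the corresponding diagonal block of $\Sigma$ has norm greater than $2\mu_k(\Sigma)$. There cannot be $k$ heavy windows of the same parity. Otherwise, by \eqref{orth}, the top eigenvectors of their blocks would span a $k$-dimensional space on which the Rayleigh quotient of $\Sigma$ exceeds $\mu_k(\Sigma)$. Merge each maximal run of heavy windows into one window. All windows now have length at most $2kb$.

Write $v'x=\sum_w\xi_w$, where $\xi_w$ is the contribution of window $w$. The light windows satisfy $\sum\E\xi_w^2\le2\mu_k(\Sigma)|v|^2$, so their sum has variance at most $6\mu_k(\Sigma)|v|^2$. The heavy windows are separated by light ones, so the lower bound in \eqref{orth} applies to them. Hence
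\[
\sum_w\E\xi_w^2\le s^2:=26\big(v'\Sigma v+\mu_k(\Sigma)|v|^2\big).
\]
We may assume that $s>0$. Let $W_w$ denote window $w$ of $\mV_f$, and let $\cF_w=\sigma(W_1,\dots,W_w)$.

\emph{Conditioning on one window.} Let $\mV_f^{>w}$ be $\mV_f$ with the windows up to $w$ replaced by zeros. A single window has norm at most $C\sqrt\ell$. Applying \eqref{orth} entrywise to the two sides of window $w+1$ gives $\E\|\mV_f^{>w+1}B\|_\hs^2\le C\Delta^2$. Conditioning on $\cF_w$ changes the probability of an event beyond window $w+1$ by at most $\phi(b)\le1/64$. So, by Markov's inequality, the conditional median of $\|\mV_f^{>w}B\|_\hs$ is at most $C\Delta$. Lemma \ref{L:conc} now gives
\[
\Pr\big(\|\mV_f^{>w}B\|_\hs\ge C\Delta+u\mid\cF_w\big)\le2e^{-cu^2/\ell}.
\]
The symmetric statement holds to the left of $w$. Both remain true when we condition on $W_w$ alone. By the triangle inequality, $\E[\Xi^2\mid W_w]\le C$ if the constant in $\Xi$ is large enough.

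\emph{Large terms.} Let $A_w=\{|\xi_w|>s\}$ and $\nu=\sum_w1_{A_w}$, so that $\E\nu\le1$. Let $\nu^{>w}$ count the windows beyond $w$ only. By \eqref{sumphi}, $\E[\nu^{>w}\mid\cF_w]\le3$ for every $w$. Since $(\nu^{>w})^2=\sum_{a>w}1_{A_a}(1+2\nu^{>a})$, we get $\E[(\nu^{>w})^2\mid\cF_w]\le21$. With the symmetric bound this gives $\E[\nu^2\mid W_w]\le C$. By the Cauchy--Schwarz inequality,
\[
\E\Big[\Big(\sum_w\xi_w1_{A_w}\Big)^2\Xi\Big]\le\sum_w\E\big[\xi_w^2\,\E[\nu\Xi\mid W_w]\big]\le Cs^2 .
\]

\emph{Small terms.} We have $\sum_w|\E\xi_w1_{A_w^c}|=\sum_w|\E\xi_w1_{A_w}|\le s$. Let $S_w$ be the partial sums of the variables $\xi_w1_{A_w^c}-\E\xi_w1_{A_w^c}$, and let $S$ be their total. The increments are bounded by $2s$, and $\E(S-S_{w+1})^2\le3s^2$. Chebyshev's inequality and mixing give $\Pr(|S-S_w|>10s\mid\cF_w)\le1/8$ for all $w\ge0$. Stopping at the first $a>w$ with $|S_a-S_w|>20s$, and using this bound at $w$ and at $a$, we obtain
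\[
\Pr\Big(\max_{a>w}|S_a-S_w|>20s\Bigm|\cF_w\Big)\le1/7 .
\]
Iteration gives $\Pr(|S|>22js)\le7^{-j}$. Thus $\E S^4\le Cs^4$ and $\E[S^2\Xi]\le Cs^2$. Adding the three contributions to $v'x$ ends the proof.
\end{proof}

\begin{lemma}\label{L:bounds}
We have $\max\{\mu_k(\mS),\,a_1-C\ell\}\le\theta_k\le\big(\sqrt{\mu_k(\mS)}+\sqrt{a_1}\big)^2$.
\end{lemma}

\begin{proof}
Note that $a_1=\max_f\|g_f(I)\|$. For the upper bound take $R=tI$ with $0<t<1/a_1$. Then $\cL(R)\preceq t^{-1}I+\mS/(1-ta_1)$, and we optimize over $t$.

For any admissible $R$ we have $\cL(R)\succeq\mS+R^{-1}$. So $z=\mu_k(\cL(R))$ is at least $\mu_k(\mS)$, and $R\succeq z^{-1}(I-\Pi)$ for a projection $\Pi$ of rank less than $k$. Then $g_f(I)\preceq zI+g_f(\Pi)$, and \eqref{gsmall} gives $a_1\le z+C\ell$.
\end{proof}

From here through Lemma \ref{L:lower}, we consider any sequence of models satisfying (A), with $N\ge k$, and any numbers $\theta$ such that
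\begin{equation}\label{regime}
M\to\infty,\qquad\theta\ge\theta_k,\qquad\ell\log M=o(\theta).
\end{equation}
Put $h_0=\max\{\ell/\theta,M^{-1/2}\}$ and $h=(h_0/\log M)^{1/2}$. Then
\[
h_0=o(h),\qquad h\log M\to0,\qquad e^{-c/h_0}=O(M^{-p})\ \text{ for every }p .
\]
We rescale the data by setting
\[
D=(\theta I+\mS)^{-1/2},\qquad U_f=D\mC_f',\qquad\cE_f(B)=\E[U_f'BU_f].
\]
The linear map $\cE_f$ depends only on the type of $f$. When it is applied to a random matrix, that matrix is held fixed in the expectation.

\begin{lemma}\label{L:props}
The following hold for deterministic symmetric matrices $B$ and unit vectors $v$.
\begin{enumerate}
\item[(a)] $\|\E U_fU_f'\|\le C/M$ and $\|\E U_f\|_\hs^2\le C/M$. Each moment of $\|U_f\|_\hs$ is bounded. In particular, $\|\cE_f(B)\|_\hs\le C\min\{\|B\|,\tr|B|/M\}$.
\item[(b)] $\E\|U_f'BU_f-\cE_f(B)\|^2\le Ch_0\,\E\|BU_f\|_\hs^2$.
\item[(c)] For fixed $L,\delta>0$, if $\|B\|\le L$ then $\Pr(\|U_f'BU_f-\cE_f(B)\|>\delta)\le Ce^{-c/h_0}$.
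\item[(d)] If $\Pi$ is an orthogonal projection of rank at most $hM$, then
\[
\E\big[|U_f'v|^2\exp\big(\|\Pi U_f\|_\hs^2/(Ch)\big)\big]\le C/M .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sum_f\E U_fU_f'=D\mS D\preceq I$, and each term occurs at least $c_0M$ times. This gives the first two bounds in (a). By Lemma \ref{L:bounds}, $\tr\Sigma_i\le a_1\le C\theta$, so $\E\|U_f\|_\hs^2\le C$. The higher moments follow from Lemma \ref{L:conc}, since $\|D\|\le\theta^{-1/2}$.

For (b) and (c), we split $B$ into its positive and negative parts and polarize. It is then enough to consider $\zeta=|B^{1/2}U_fy|$ with $B\succeq0$ and $|y|=1$. The function $\zeta^2$ is convex in $\mC_f$, with gradient of norm at most $2\theta^{-1/2}|BU_fy|$. This gives (b). If $\|B\|\le L$, then $\zeta$ is convex and $(L/\theta)^{1/2}$-Lipschitz, with $\E\zeta^2\le C$ and $\Var\zeta\le Ch_0$. This gives (c).

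For (d), apply Lemma \ref{L:mixed} to each row of $\mV_f$, with the vector $Dv$ and the matrix $\sqrt\theta D\Pi$. By (a), $\Delta^2\le C\theta h$. Since $c_0M\Sigma_i\preceq\mS$ and $\mu_k(\mS)\le\theta$, we have $v'D\Sigma_iDv+\mu_k(\Sigma_i)|Dv|^2\le C/M$. This proves (d) for $U_f-\E U_f$, together with a bound on the mean of the exponential. Restoring the mean changes only the constants, because $\|\E U_f\|_\hs^2\le C/M\le Ch$.
\end{proof}

If a symmetric matrix $A$ is positive definite on a subspace $\cH$, let $A^{[\cH]}$ be the inverse of its compression to $\cH$, extended by zero. Then
\begin{equation}\label{variational}
x'A^{[\cH]}x=\max_{v\in\cH}\,(2v'x-v'Av),
\end{equation}
with the maximum at $v=A^{[\cH]}x$. Thus $A^{[\cH]}$ decreases in $A$ and increases in $\cH$. Removing $r$ dimensions from $\cH$ changes it by a matrix of rank at most $r$.

\begin{lemma}\label{L:barrier}
Fix $0<\delta<1$. Let $R\succ0$ and $T_f$ be deterministic symmetric matrices with
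\[
I\preceq T_f\preceq\delta^{-1}I,\qquad\cE_f(R)+2\delta I\preceq I-T_f^{-1}\qquad\text{for all }f.
\]
Then, with probability tending to one,
\[
\sum_fU_fU_f'\preceq R^{-1}+\sum_f\E[U_fT_fU_f']+3\delta I .
\]
\end{lemma}

\begin{proof}
We reveal the families one at a time. Let $\Pr_{j-1}$ and $\E_{j-1}$ be conditional on the first $j-1$ of them. Put
\[
B_j=\E[U_jT_jU_j']+\frac\delta MI,\qquad Y_0=-R^{-1},\qquad
\hat Y_j=Y_{j-1}-B_j,\qquad Y_j=\hat Y_j+U_jU_j' .
\]
Then $\|B_j\|\le C/M$. Since $n\le M$, it is enough to show that $\mu_1(Y_n)\le2\delta$ with probability tending to one.

\emph{Step 1: the barrier holds on a large subspace.} We construct subspaces $\RR^N=\cH_0\supset\cH_1\supset\cdots$ such that $Y_j$ is negative definite on $\cH_j$. Write
\[
G_j=(-Y_j)^{[\cH_j]},\qquad\hat G_j=(-\hat Y_j)^{[\cH_{j-1}]} .
\]
We \emph{accept} family $j$ if
\[
U_j'\hat G_jU_j\preceq I-T_j^{-1}\quad\text{and}\quad\|\hat G_jU_j\|_\hs^2\le1/h_0 .
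\]
In this case we put $\cH_j=\cH_{j-1}$ and $Z_j=\hat G_jU_jT_jU_j'\hat G_j$. Since $U_j'\hat G_jU_j\prec I$, the matrix $Y_j$ is negative definite on $\cH_j$, and the Woodbury formula gives
\[
G_j=\hat G_j+\hat G_jU_j(I-U_j'\hat G_jU_j)^{-1}U_j'\hat G_j\preceq\hat G_j+Z_j .
\]
Otherwise we \emph{reject} family $j$, and put $\cH_j=\cH_{j-1}\cap\ker U_j'$ and $Z_j=0$. The quadratic forms of $Y_j$ and $\hat Y_j$ agree on $\cH_j$, so again $G_j\preceq\hat G_j+Z_j$. A rejection costs at most $m$ dimensions.

Taking $v=\hat G_jx$ in \eqref{variational} shows that $G_{j-1}\succeq\hat G_j+\hat G_jB_j\hat G_j$. Moreover, $\E_{j-1}Z_j\preceq\hat G_jB_j\hat G_j-(\delta/M)\hat G_j^2$. Summing, we get
\begin{equation}\label{super}
0\preceq G_j\preceq R+\sum_{i\le j}(Z_i-\E_{i-1}Z_i)-\frac\delta M\sum_{i\le j}\hat G_i^2 .
\end{equation}
Apply $\tr\cE_f$ to \eqref{super} with $j=n$, take expectations, and use $\tr\cE_f(R)\le m$. This gives $\sum_i\E\tr\cE_f(\hat G_i^2)\le mM/\delta$. Summing over the types, we obtain
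\begin{equation}\label{energy}
\sum_{i=1}^n\E\|\hat G_iU_i\|_\hs^2\le CM .
\end{equation}
By Lemma \ref{L:props}(a) and the rule for acceptance,
\[
\|\cE_f(Z_i)\|_\hs^2\le CM^{-2}(\tr Z_i)^2\le CM^{-2}h_0^{-1}\|\hat G_iU_i\|_\hs^2 .
\]
So the martingale $\sum_{i\le j}\cE_f(Z_i-\E_{i-1}Z_i)$ has second moment at most $C/(Mh_0)$, which tends to zero. By Doob's inequality and \eqref{super}, with probability tending to one,
\begin{equation}\label{bulk}
\cE_j(G_{j-1})\preceq\cE_j(R)+\delta I
\end{equation}
for all $j$ simultaneously.

If \eqref{bulk} holds at step $j$, then rejection forces $\|U_j'\hat G_jU_j-\cE_j(\hat G_j)\|>\delta$ or $\|\hat G_jU_j\|_\hs^2>1/h_0$. By Lemma \ref{L:props}(b) and Markov's inequality, this has conditional probability at most $Ch_0\E_{j-1}\|\hat G_jU_j\|_\hs^2$. By \eqref{energy}, the expected number of such rejections is at most $Ch_0M=o(hM)$. Let $\Omega_j$ be the event that \eqref{bulk} holds at step $j$ and $\operatorname{codim}\cH_{j-1}\le hM$. It is determined by the first $j-1$ families, and we have shown that $\Pr(\bigcap_j\Omega_j)\to1$.

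\emph{Step 2: the effect of one family above the barrier.} We work on $\Omega_j$ and drop the index $j$ from $U,T,\hat Y$. Let $\Pi$ be the spectral projection of $\hat Y$ for $(0,\infty)$, and let $\cH^-=\ker\Pi$. Since $\hat Y$ is negative definite on $\cH_{j-1}$, the rank of $\Pi$ is at most $hM$.

Put $A=(\delta I-\hat Y)^{[\cH^-]}$, so that $\|A\|\le1/\delta$. The matrix $(\delta I-\hat Y)^{[\cH^-\cap\cH_{j-1}]}$ is dominated by both $A$ and $G_{j-1}$, and it differs from $A$ by a matrix of rank at most $hM$. By Lemma \ref{L:props}(a) and \eqref{bulk},
\[
\cE_j(A)\preceq\cE_j(R)+(\delta+Ch)I .
\]
By Lemma \ref{L:props}(c), the event $\Omega_j^*=\{U'AU\preceq I-T^{-1}\}$ therefore has conditional probability $1-O(M^{-2})$.

Suppose that $\Omega_j^*$ occurs. Write $v=v_-+v_+$ with $v_+=\Pi v$, and put $y=U'v$. By \eqref{variational} and by completing the square,
\begin{align*}
2y'U'v_--v_-'(\delta I-\hat Y)v_-&\le y'U'AUy\le|y|^2-y'T^{-1}y,\\
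2y'U'v_+&\le y'T^{-1}y+v_+'UTU'v_+ .
\end{align*}
Adding these inequalities gives
\begin{equation}\label{split}
Y_j\preceq\delta(I-\Pi)+\Pi\hat Y\Pi+W,\qquad W=\Pi UTU'\Pi .
\end{equation}

\emph{Step 3: an exponential potential.} Let
\[
\beta=2\delta^{-1}\log M,\qquad\chi(y)=\max\{e^{\beta(y-\delta)}-1,0\},\qquad\Phi(Y)=\tr\chi(Y).
\]
The functions $\chi(y)$ and $e^{\beta(y-\delta)}-\chi(y)$ are both nondecreasing, and $\chi$ vanishes on $(-\infty,\delta]$. Put $J=\Pi e^{\beta(\hat Y-\delta I)}\Pi$. By \eqref{split} and the Golden--Thompson inequality on the range of $\Pi$, on $\Omega_j\cap\Omega_j^*$ we have
\[
\Phi(Y_j)-\Phi(\hat Y)\le\tr\big[J(e^{\beta W}-I)\big]\le\beta e^{\beta\|W\|}\tr[JUTU'].
\]
Now $\|W\|\le\delta^{-1}\|\Pi U\|_\hs^2$ and $\beta h\to0$. Since $e^{tx}-1\le te^x$ for $0\le t\le1$, Lemma \ref{L:props}(d) gives, for large $M$,
\[
\E_{j-1}\big[e^{\beta\|W\|}UTU'\big]\preceq\E[UTU']+\frac{C\beta h}MI\preceq B_j .
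\]
Let $\dot\chi$ be the right derivative of the convex function $\chi$. Then $\beta J\preceq\dot\chi(\hat Y)+\beta\Pi$. Convexity gives $\Phi(\hat Y)+\tr[\dot\chi(\hat Y)B_j]\le\Phi(Y_{j-1})$, and $\beta\tr[\Pi B_j]\le C\beta h\le1$. Hence, on $\Omega_j$,
\[
\E_{j-1}\big[\Phi(Y_j)1_{\Omega_j^*}\big]\le\Phi(\hat Y)+\beta\tr[JB_j]\le\Phi(Y_{j-1})+1 .
\]
The event $\Omega=\bigcap_j(\Omega_j\cap\Omega_j^*)$ has probability tending to one. Since $\Phi(Y_0)=0$, induction gives $\E[\Phi(Y_n)1_\Omega]\le M$. If $\mu_1(Y_n)>2\delta$, then $\Phi(Y_n)\ge M^2-1$. Markov's inequality ends the proof.
\end{proof}

\begin{lemma}\label{L:upper}
Under \eqref{regime}, $\E s_k(\mC)\le\sqrt{\theta_k}+o(\sqrt\theta)$.
\end{lemma}

\begin{proof}
Fix $0<\eps<1$, and choose an admissible $R$ with $\mu_k(\cL(R))\le\theta_k+\eps\theta$. Put
\[
\delta=\frac\eps{4(1+\eps)},\qquad
\tilde R=\big((1+\eps)DR^{-1}D+\eps I\big)^{-1},\qquad
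T_f^{-1}=\frac{I-g_f(R)}{1+\eps}+\delta I .
\]
Then $D\tilde RD\preceq R/(1+\eps)$ and $\|\tilde R\|\le1/\eps$. By Lemma \ref{L:props}(a),
\[
\cE_f(\tilde R)\preceq\frac{g_f(R)}{1+\eps}+\frac CMI=I-T_f^{-1}-3\delta I+\frac CMI .
\]
So Lemma \ref{L:barrier} applies to $\tilde R$ and $T_f$. Also $T_f\preceq(1+\eps)(I-g_f(R))^{-1}$. We multiply the conclusion of that lemma by $D^{-1}$ on both sides and use $\mS\preceq\cL(R)$. With probability tending to one,
\[
\mC'\mC\preceq(1+\eps)\cL(R)+2\eps(\theta I+\mS)\preceq(1+3\eps)\cL(R)+2\eps\theta I .
\]
Thus $s_k^2(\mC)\le\theta_k+9\eps\theta$. The lemma follows from \eqref{sconc}, as $\eps$ is arbitrary.
\end{proof}

\begin{lemma}\label{L:lower}
Under \eqref{regime}, $\sqrt{\theta_k}\le\E s_k(\mC)+o(\sqrt\theta)$.
\end{lemma}

\begin{proof}
We construct an admissible matrix from the expected resolvent at a point just above $s_k^2(\mC)$. An event is called \emph{overwhelming} if it fails with probability $O(M^{-p})$ for every $p$. Below, $\mC^*$ stands for $\mC$ or for any $\mC^{(f)}$.

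\emph{Step 1: bounded resolvents.} Fix $0<\eps<1$. The numbers $\E s_j(\mC^*)$, $j\le k$, take at most $k(1+1/c_0)$ values. So we can choose $z$ with
\[
\eps\sqrt\theta\le\sqrt z-\E s_k(\mC)\le2\eps\sqrt\theta
\]
such that $\sqrt z$ is at distance at least $c\sqrt\theta$ from all of them. By Lemma \ref{L:upper}, $z\le C\theta$. We have $s_k(\mC^*)\le s_k(\mC)$. By \eqref{sconc}, with overwhelming probability fewer than $k$ singular values of $\mC^*$ exceed $\sqrt z$, and none is within $c\sqrt\theta$ of it. In that case
\begin{equation}\label{gap}
|zI-\mC^{*\prime}\mC^*|\succeq c\,(\theta I+\mC^{*\prime}\mC^*).
\end{equation}

Lemma \ref{L:barrier}, with $R=cI$, $T_f=2I$ and $\delta=1/8$, shows that $\|\mC D\|\le C$ with probability tending to one. By Lemma \ref{L:conc} this event becomes overwhelming after we increase $C$.

Let $\cH$ be spanned by the eigenvectors of $\mS$ with eigenvalue greater than $\theta$, so that $\dim\cH<k$. For unit $v\in\cH$ we have $1/2-C/M\le\E|\mC^*Dv|^2\le1$. By Lemma \ref{L:conc} and polarization in a basis of $\cH$, with overwhelming probability $|\mC^*Dv|\ge|v|/2$ for all $v\in\cH$. For a general $v=v_1+v_2$, with $v_1\in\cH$ and $v_2\perp\cH$, we then have
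\[
|v_2|\le\sqrt{2\theta}\,|Dv|,\qquad|v_1|\le2|\mC^*Dv|+C|v_2| .
\]
Hence $\theta I+\mC^{*\prime}\mC^*\succeq cD^{-2}$. Together with \eqref{gap}, this shows that the matrices
\[
G=\Big(zD^2-\sum_jU_jU_j'\Big)^{-1},\qquad G_f=\Big(zD^2-\sum_{j\ne f}U_jU_j'\Big)^{-1}
\]
exist and have norm at most a constant $L$, with overwhelming probability. We redefine each of them as zero when this fails for it. Then $G_f$ is independent of $U_f$.

Let $\Omega$ be the overwhelming event that none of them is redefined, that $\|\mC D\|\le C$, and that $G$ has fewer than $k$ negative eigenvalues. By Lemma \ref{L:props}(a), its complement contributes $O(M^{-p})$ to each expectation below. Put $\bar G=\E G$.

\emph{Step 2: concentration.} On $\Omega$ put $\tilde T_f=I+U_f'GU_f$. The resolvent identity gives
\begin{equation}\label{woodbury}
\tilde T_f^{-1}=I-U_f'G_fU_f,\qquad U_f'G=\tilde T_fU_f'G_f,\qquad G-G_f=G_fU_f\tilde T_fU_f'G_f .
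\end{equation}
In particular, $\tilde T_f$ and its inverse are bounded. The matrix $G-G_f$ has bounded rank and norm, so $\|\cE_j(G-G_f)\|\le C/M$ on $\Omega$. By the Efron--Stein inequality, $\E\|\cE_j(G)-\cE_j(\bar G)\|^2\le C/M$ for each type. With Lemma \ref{L:props}(c) and a union bound, this gives
\[
\max_f\|U_f'G_fU_f-\cE_f(\bar G)\|\to0\quad\text{in probability}.
\]
So for large $M$ the deterministic matrices $T_f=(I-\cE_f(\bar G))^{-1}$ exist, they and their inverses are bounded, and
\begin{equation}\label{Tconv}
\E\Big[1_\Omega\max_f\|\tilde T_f-T_f\|\Big]\to0 .
\end{equation}

Let $v$ be a deterministic unit vector. Conditionally on $G_f$, apply Lemma \ref{L:props}(a) and (b), the latter with $B=G_fvv'G_f$. We get $\E|U_f'G_fv|^2\le C/M$ and $\E|U_f'G_fv|^4\le Ch_0/M$. By \eqref{woodbury} and the Efron--Stein inequality,
\begin{equation}\label{iso}
\|\bar G-\E G_f\|\le C/M,\qquad\Var(v'Gv)\le Ch_0 .
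\end{equation}

On $\Omega$ we have $G\succeq-L\Pi$ for a projection $\Pi$ of rank less than $k$, and $\sum_f\|\Pi U_f\|_\hs^2\le k\|\mC D\|^2\le C$. So every type contains a family with $\tilde T_f\succeq(1-C/M)I$. Since $T_f$ depends only on the type, \eqref{Tconv} shows that $T_f\succeq I/2$ for large $M$.

\emph{Step 3: the equation for $\bar G$.} On $\Omega$, \eqref{woodbury} gives $zD^2G-I=\sum_fU_f\tilde T_fU_f'G_f$. For unit vectors $y,v$ we have on $\Omega$
\[
\sum_f|U_f'y|^2\le C,\qquad\sum_f|U_f'G_fv|^2\le C\sum_f|U_f'Gv|^2\le C .
\]
By the Cauchy--Schwarz inequality and \eqref{Tconv}, replacing $\tilde T_f$ by $T_f$ changes the expectation of the sum by $o(1)$ in operator norm. We then use independence, Lemma \ref{L:props}(a) and \eqref{iso} to obtain $\|A\bar G-I\|\to0$, where
\[
A=zD^2-\sum_f\E[U_fT_fU_f']=D(zI-\mathcal T)D,\qquad\mathcal T=\sum_f\E[\mC_f'T_f\mC_f]\succeq0 .
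\]
Both $A$ and $\bar G$ are bounded. Hence $A$ is invertible and $\|A^{-1}-\bar G\|\to0$.

The matrix $A$ has fewer than $k$ negative eigenvalues for large $M$. Otherwise $A^{-1}\preceq-cI$ on a deterministic subspace of dimension $k$. By \eqref{iso}, $G$ would be negative definite on this subspace with probability tending to one, which is impossible on $\Omega$. So fewer than $k$ eigenvalues of $\mathcal T$ exceed $z$.

\emph{Step 4: an admissible matrix.} Put $R=|zI-\mathcal T|^{-1}$. It differs from $(zI-\mathcal T)^{-1}=DA^{-1}D$ by a matrix of rank less than $k$ and norm at most $C/\theta$. By \eqref{gsmall} and Lemma \ref{L:props}(a),
\[
g_f(R)=g_f(DA^{-1}D)+o(1)=\cE_f(\bar G)+o(1)=I-T_f^{-1}+o(1).
\]
Since $T_f^{-1}\succeq cI$, the matrix $R$ is admissible, and $(I-g_f(R))^{-1}\preceq(1+o(1))T_f$. Therefore
\[
\cL(R)\preceq(1+o(1))\big(|zI-\mathcal T|+\mathcal T\big).
\]
The $k$-th eigenvalue of $|zI-\mathcal T|+\mathcal T$ equals $z$. So $\theta_k\le(1+o(1))z$, and $\eps$ is arbitrary.
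\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We claim that for each $0<\eps<1$ there is $C_1$ such that $M\ge C_1$ implies
\begin{equation}\label{mean}
|\E s_k(\mC)-\sqrt{\theta_k}|\le\eps\sqrt{\theta_k}+C_1\sqrt{\ell\log M}.
\end{equation}
If not, then for every integer $q$ some model with $M\ge q$ violates \eqref{mean} with $C_1=q$. This sequence of models satisfies \eqref{regime} with $\theta=\theta_k+q^2\ell\log M$, and along it $|\E s_k(\mC)-\sqrt{\theta_k}|>\eps\sqrt\theta$. This contradicts Lemmas \ref{L:upper} and \ref{L:lower}.

By \eqref{mean} and \eqref{sconc}, with probability at least $1-4e^{-u}$,
\[
|s_k(\mC)-\sqrt{\theta_k}|\le\eps\sqrt{\theta_k}+y,\qquad y=C\sqrt{\ell(\log M+u)} .
\]
Then $|s_k^2(\mC)-\theta_k|\le5\eps\theta_k+(2+1/\eps)y^2$. Replacing $\eps$ by $\eps/5$ gives \eqref{main}. For \eqref{limit} take $u=\log M$. For convergence with probability one, take $u=2\log N$ and use the Borel--Cantelli lemma.
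\end{proof}

\subsection{Explicit values of the limits}

\begin{proof}[Proof of Corollary \ref{C1}]
We have $\mS=(\E\mC)'(\E\mC)+\E\mV'\mV$, so
\[
s_k^2(\E\mC)\le\mu_k(\mS)\le s_k^2(\E\mC)+a_2 .
\]
Also $a_1\le mN$ and $a_2\le CM\ell=o(MN)$. The matrix $\E\mC$ has rank at most $K$, and the squares of its first $K$ singular values are the eigenvalues of $[4\sqrt{M_rM_s}\,P_r'P_s]$. By Lemma \ref{L:bounds}, $\theta_k/(MN)\to4\lambda_k$ for $k\le K$ in the setting of (i), and
\[
a_1-C\ell\le\theta_k\le(\sqrt{a_1}+\sqrt{a_2})^2\qquad\text{for }k>K.
\]
All three statements now follow from \eqref{limit}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
By \eqref{limit}, it is enough to find the limit of $\theta_k/N$. Note that $\|\mS-MS_0\|=o(N)$ and $\alpha_k\ge x_+$. For $\alpha>\alpha_k$ put
\[
\omega_\alpha(x)=\frac1{\max\{\alpha-x,(\alpha-\alpha_k)/2\}},\qquad\kappa(\alpha)=\int\frac x{\alpha-x}\,H(dx).
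\]
The matrix $\min\{S_0,\alpha\}$ differs from $\Sigma$ by a matrix of bounded rank and norm, and $\omega_\alpha$ takes the same value at it as at $S_0$. Hence $N^{-1}\tr\Sigma\,\omega_\alpha(S_0)\to\kappa(\alpha)$.

For the upper bound, take $t=1+\kappa(\alpha)/d$ and $R=\omega_\alpha(S_0)/(Mt)$. Then $\tr\Sigma_{(r)}R\to1-1/t$, so $R$ is admissible for large $N$, and
\[
\mu_k(\cL(R))=(1+o(1))\,\mu_k(R^{-1}+MtS_0)=(1+o(1))Mt\alpha .
\]
Thus $\limsup\theta_k/N\le\Psi(\alpha)$.

For the lower bound, fix $\eps>0$ and take an admissible $R_0$ with $\mu_k(\cL(R_0))\le\theta_k+1$. Put $R=((1+\eps)R_0^{-1}+\eps NI)^{-1}$. Then
\[
\cL(R)\preceq(1+\eps)\cL(R_0)+\eps NI,\qquad\tr\Sigma_{(r)}R\le\frac1{1+\eps},\qquad\tr\Sigma_{(r)}R=\tr\Sigma R+o(1).
\]
Define the bounded sequences $t_N=(1-\tr\Sigma R)^{-1}$ and $y_N=\mu_k(R^{-1}+Mt_NS_0)/(Mt_N)$. Pass to a subsequence along which $\theta_k/N$ tends to its lower limit, $t_N\to t$ and $y_N\to y$. Then
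\[
dty\le(1+\eps)\liminf\theta_k/N+\eps ,
\]
and $y>\alpha_k$ because $R^{-1}\succeq\eps NI$.

Let $\alpha>y$. For large $N$, on a subspace $\cH$ of codimension $k-1$ we have $R^{-1}\preceq Mt_N(\alpha I-S_0)\preceq Mt_N\,\omega_\alpha(S_0)^{-1}$. By \eqref{variational}, $R\succeq(Mt_N\,\omega_\alpha(S_0)^{-1})^{[\cH]}$. The right side differs from $\omega_\alpha(S_0)/(Mt_N)$ by a matrix of rank less than $k$ and norm $O(1/N)$. Multiplying by $\Sigma$ and taking traces, we get $1-1/t\ge\kappa(\alpha)/(dt)$, that is, $dt\alpha\ge\Psi(\alpha)$. Let $\alpha\downarrow y$, and then $\eps\to0$.
\end{proof}

\subsection{The range of dependence cannot be increased}

\begin{proof}[Proof of Proposition \ref{P1}]
Divide the markers into $q=\lceil\gamma^{-1}\log M\rceil$ consecutive blocks whose lengths differ by at most one. Each block of each individual is autozygous with probability $F$, independently of the others. Given these choices, the genotypes are independent. They are uniform on $\{0,2\}$ in autozygous blocks, and binomial with parameters $2$ and $1/2$ elsewhere.

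Each marker then has allele frequency $1/2$ and inbreeding coefficient $F$. The conditional mean of every genotype is $1$, so $\Sigma_i=\frac{1+F}2I$. Also $\ell\le N/q+1$. Since $\mu_2(\mS)\le M(1+F)/2$ and $a_1=N(1+F)/2$, Lemma \ref{L:bounds} gives $\Theta_2\le(1+F)/2$.

Choose $F_1\in(F,1)$ so close to $F$ that
\[
\iota=F_1\log\frac{F_1}F+(1-F_1)\log\frac{1-F_1}{1-F}<\gamma .
\]
By Stirling's formula, an individual has at least $F_1q$ autozygous blocks with probability $M^{-\iota/\gamma+o(1)}$. So with probability tending to one there are two such individuals. Condition on the autozygous blocks, and take the first two. Their centered genotypes are independent and bounded, with variance $1$ in autozygous blocks and $1/2$ elsewhere. By the law of large numbers, the Gram matrix of their two rows of $\mC$ is
\[
N\begin{bmatrix}1&1\\1&1\end{bmatrix}+N\begin{bmatrix}v_1&0\\0&v_2\end{bmatrix}+o(N)
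\]
in probability, where $v_1,v_2\ge(1+F_1)/2-o(1)$. By interlacing,
\[
\Lambda_2\ge\frac{1+F_1}{2(1+\sqrt d)^2}-o(1)
\]
in probability. It remains to choose $d_0$ and $\eta$ small.
\end{proof}

\section{Conclusion}

Under LD and relatedness, each leading eigenvalue of $\mC\mC'$ is determined to first order by the means and covariances of the genotypes, provided that the dependence length is $o(N/\log M)$. Formula \eqref{theta} describes the large eigenvalues, the edge of the bulk and the transition between them. When the dependence length is a fixed multiple of $N/\log M$, long runs of homozygosity can produce eigenvalues above the cutoff in a sample from a single population.

The theorem does not give fluctuations, and we have not computed its constants. It also requires families of bounded size whose types have positive frequency, so it does not cover a few isolated pairs of relatives. Finally, $\theta_k$ is a population quantity, and its estimation from data is a separate problem.

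\end{document}
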